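# Bootstrapping Generalization Error Bounds for Time Series with Nearly Linear Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study confidence bounds for the risk of a linear forecasting model whose memory $d$ grows with the length $n$ of the training series. Lunde and Shalizi proved bootstrap consistency for fixed $d$ and left growing memory open. Under their assumptions on the data source, together with positivity of its spectral density, we show that a circular block bootstrap is consistent for the generalization error for every $d\le n/\mathrm{polylog}(n)$. The model may be mis-specified. The bootstrap recovers the location of the generalization error as well as its spread, so the resulting bounds have asymptotically exact coverage. For least squares autoregressions we also find the exact effect of the block length $\ell$. Throughout the range of block lengths considered, the upper bound is asymptotically valid, and for a serially correlated source it is exact if and only if $d=o(\ell\sqrt n)$.

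## 1. Introduction

A forecaster observes $Y_1,\dots,Y_n$ from a stationary process $Y$, fits a model, and uses it without refitting to make forecasts $\hat Y_i$ of the rest of the series. Following Shalizi and Kontorovich (2013), we measure performance by the risk
$$R=\lim_{m\to\infty}\frac1m\sum_{i=n+1}^{n+m}E\big[(Y_i-\hat Y_i)^2\mid Y_1,\dots,Y_n\big].$$
The training error $\hat R$ is observable. An upper confidence bound for $R$ therefore amounts to an estimated quantile of the generalization error $\eta=R-\hat R$.

Lunde and Shalizi (2017), developing a proposal of McDonald (2012), approach this problem with a block bootstrap. Their main theorem concerns smooth models of fixed memory $d$, fitted to a bounded source whose mixing coefficients satisfy $\sum_k(k+1)^2\beta(k)<\infty$. It says that the bootstrap reproduces the centered law of the test error minus the training error. They name the growing-memory regime as a problem for further work.

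The problem changes character when $d$ passes $\sqrt n$. For a least squares AR($d$) model, $\eta$ fluctuates on the scale $n^{-1/2}$ around a value of order $d/n$. When $d$ is nearly linear in $n$, exact coverage requires estimating this value with relative error close to $n^{-1/2}$. Moreover, lag vectors overlap over distances of order $d$, so the series contains only about $n/d$ disjoint ones.

We show that the block bootstrap nevertheless succeeds. For penalized least squares forecasts, we strengthen the theorem of Lunde and Shalizi in three ways.

1. The memory may be as large as $n/\mathrm{polylog}(n)$, under the same mixing condition (Theorem 3.3).
2. Consistency holds for the uncentered law of $\eta$ itself, which gives exact coverage of the risk. Test error minus training error has twice the limiting variance (Remark 1).
3. For least squares, the block length needed is determined sharply. It need only dominate $d/\sqrt n$, and so may be far shorter than the memory (Theorem 3.12).

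We treat linear forecasts under squared loss, their motivating example, rather than general Hadamard differentiable losses. We also assume that the spectral density is positive, which keeps the growing design well conditioned.

### 1.1. Related work

The classical theory of long autoregressions assumes a linear process and stays below $d=\sqrt n$. Berk (1974) takes $d^3/n\to0$, and the analyses of prediction error by Shibata (1980) and Ing and Wei (2005) take $d=o(\sqrt n)$. Kreiss, Paparoditis and Politis (2011) study the autoregressive sieve bootstrap for nonlinear sources, with $d=o((n/\log n)^{1/4})$.

Inference about predictive ability goes back to West (1996). Its extension to high-dimensional learners by Escanciano and Parra (2024) requires the squared estimation error to be negligible on the root-sample-size scale. Sample splitting is valid under weak dependence (Lunde, 2019), but concerns a model chosen from only part of the series. Learning-theoretic bounds (McDonald, Shalizi and Schervish, 2017) hold in finite samples but are conservative. Nakul, Muthukumar and Pananjady (2026) give point estimates of test error for mixing sequences under stability and bounded-difference assumptions.

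Outside time series, Bayle et al. (2020) obtain cross-validation intervals for stable algorithms, and Park and Lee (2026) treat the realized prediction error of logistic models with many predictors. El Karoui and Purdom (2018) document failures of the bootstrap in high-dimensional regression. We know of no earlier bootstrap consistency theorem for the generalization error of an autoregression with $d\gg\sqrt n$.

Our procedure combines the block bootstrap (Künsch, 1989; Politis and Romano, 1992) with Efron's (1983) idea of evaluating each refitted model under the distribution that generated its resample. The proof uses Lindeberg replacement for smooth functions, as in Chatterjee (2006), together with Gaussian interpolation and maximal coupling.

## 2. Proposed Estimator

Let $N=n-d$. For $y\in\mathbb R^n$, put
$$H(y)=(y_{i-j})_{d<i\le n,\ 0\le j\le d},\qquad \hat G(y)=H(y)^TH(y)/N .$$
A model consists of a subspace $V\subset\{b\in\mathbb R^{d+1}:b_0=0\}$ and a positive semidefinite penalty matrix $\Omega$. Both are non-random and may depend on $n$. Writing $e_j$ for the coordinate vectors, let
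$$a(K)=\arg\min_{b\in e_0+V}b^T(K+\Omega)b,$$
with any measurable choice if the minimizer is not unique. The fitted filter is $\hat a=a(\hat G(Y-\bar Y\mathbf 1))$, and the forecasts are $\hat Y_i=\bar Y-\sum_{j\ge1}\hat a_j(Y_{i-j}-\bar Y)$. Least squares AR($d$) corresponds to $\Omega=0$ and $V=\mathrm{span}(e_1,\dots,e_d)$.

Let $\mu$ and $\gamma_h$ be the mean and autocovariances of $Y$, and let $G=(\gamma_{j-k})_{0\le j,k\le d}$. By the ergodic theorem,
$$R=\hat a^TG\hat a+(\bar Y-\mu)^2(\mathbf 1^T\hat a)^2,\qquad\text{while}\qquad \hat R=\hat a^T\hat G(Y-\bar Y\mathbf 1)\hat a .$$

### 2.1. The Circular Block Bootstrap

Form the $n$ blocks $Z_i=(Y_{i+1},\dots,Y_{i+\ell})$, with indices taken modulo $n$. The bootstrap process $Y^*$ is a concatenation of independent uniform draws from these blocks. Unlike Lunde and Shalizi, who resample rows of the lag matrix, we resample the series and form the lags afterwards.

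Let $c_h=n^{-1}\sum_{i=1}^n(Y_i-\bar Y)(Y_{i+h}-\bar Y)$, again with indices modulo $n$. The process $Y^*$ has mean $\bar Y$ and time-averaged covariance matrix
$$G^*=\big((1-|j-k|/\ell)_+\,c_{|j-k|}\big)_{0\le j,k\le d}.$$
The risk of forecasting $Y^*$ is thus available in closed form, and no test series is needed.

### 2.2. Computing the Generalization Error Bound

> **Algorithm 1.**
> 1. Fit the model to $Y_1,\dots,Y_n$ and record $\hat R$.
> 2. Draw $Y_1^*,\dots,Y_n^*$. Refit to obtain $\bar Y^*$, $\hat a^*$ and the training error $\hat R^*$.
> 3. Set $\eta^*=\hat a^{*T}G^*\hat a^*+(\bar Y^*-\bar Y)^2(\mathbf 1^T\hat a^*)^2-\hat R^*$.
> 4. Repeat steps 2 and 3 to find the $1-\alpha$ quantile $\eta^*_{1-\alpha}$ of $\eta^*$. Report $\hat R+\eta^*_{1-\alpha}$.

As usual, our results refer to the exact conditional quantile.

### 2.3. Choosing the Block Length

The single choice $\ell=\lfloor\sqrt n/\log^\kappa n\rfloor$, with $\kappa$ a large constant, works for every memory covered by our theorem. If $d\le n^{1-\epsilon}$, then so does $\ell\asymp n^b$ for any $\max(0,\frac12-\epsilon)<b<\frac12$. For least squares and a serially correlated source, the customary $\ell\asymp n^{1/3}$ gives exact coverage precisely when $d=o(n^{5/6})$.

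## 3. Main Results

### 3.1. Preliminaries

**Definition 3.1.** The coefficient $\beta(k)$ is the total variation distance between the joint law of $(Y_i)_{i\le0}$ and $(Y_i)_{i\ge k}$ and the product of their laws. For a non-stationary sequence, we take the supremum over the position of the origin.

We regard vectors as sequences on $\mathbb Z$, padded with zeros. Their Euclidean and $\ell^1$ norms are $|u|$ and $|u|_1$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm, and $|\cdot|_1$ the sum of the absolute entries. Integrals are averages over $[0,2\pi]$.

**Definition 3.2.** Let $\tilde u(\omega)=\sum_su_se^{is\omega}$ and $\|u\|_{\mathbb T}=\sup_\omega|\tilde u(\omega)|$. For a matrix, $\|\cdot\|_{\mathbb T}$ is the induced operator norm.

For positive definite $K$, let $M(K)$ be the inverse of the compression of $K+\Omega$ to $V$, extended by zero on $V^\perp$. Write $a_G=a(G)$ and $M_G=M(G)$.

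**Theorem 3.3.** *There is a numerical constant $\kappa$ with the following property. Let $Y$ be strictly stationary and bounded, and assume:*

- **C1.** $\sum_k(k+1)^2\beta(k)<\infty$.
- **C2.** $1\le d\le n/\log^{2\kappa}n$ *and* $\log^\kappa n\le\ell\le\sqrt n/\log^\kappa n$.
- **C3.** *The spectral density $f(\omega)=\sum_h\gamma_he^{ih\omega}$ is everywhere positive.*
- **C4.** $\|M_G\|_{\mathbb T}=O(\log^3n)$, *and $a_G$ converges in $\ell^1$ to some $a^\infty$.*

*Let $\varepsilon=a^\infty*(Y-\mu)$, and suppose that $\tau^2=\sum_h\mathrm{Cov}(\varepsilon_0^2,\varepsilon_h^2)>0$. Then there are non-random $\psi_n$ and $\delta_n=o\big(d\log^\kappa n/(n\ell)\big)$ such that*
$$\sqrt n(\eta-\psi_n)\rightsquigarrow N(0,\tau^2),\qquad \sqrt n(\eta^*-\psi_n-\delta_n)\rightsquigarrow N(0,\tau^2),\tag{1}$$
*the second conditionally on the data, in probability. In particular, if $d\log^\kappa n=O(\ell\sqrt n)$, then*
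$$\sup_x|P^*(\eta^*\le x)-P(\eta\le x)|\xrightarrow{P}0,\qquad P(R\le\hat R+\eta^*_{1-\alpha})\to1-\alpha .\tag{2}$$
*With $\ell=\lfloor\sqrt n/\log^\kappa n\rfloor$, this covers every $d$ allowed by C2.*

Condition C4 is automatic for a fixed model. Section 3.3 verifies it for least squares, ridge and direct multi-step autoregressions of growing order.

### 3.2. Proof of Main Theorem

We split $\eta$ into a term linear in $\hat G$ and a remainder $\Psi$. The remainder is not small. We show, however, that up to $o_P(n^{-1/2})$ it is a constant determined by the covariance matrix of the series, both for the data and for the bootstrap. The two constants can then be compared using Gaussian series.

Assume $\mu=0$, without loss of generality. Set
$$\rho=\log^{-\kappa}n,\qquad p=2\lceil\sqrt{\rho n}\,\rceil .$$
Then $d\le\rho^2n$, $1/\rho\le\ell\le\rho\sqrt n\le p$, and $p^2\asymp\rho n$.

Constants $C$ do not depend on $n$. We write $x\lesssim y$ if $|x|\le Cy\log^cn$ for a numerical exponent $c$ that does not depend on $\kappa$. Finitely many exponents occur, and we take $\kappa$ larger than twice each of them. Thus $x\lesssim\sqrt\rho$ implies $x\to0$. An event holds *overwhelmingly* if, for any prescribed $k$, the constants $C$ can be chosen so that it fails with probability $O(n^{-k})$.

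We first record some consequences of C1. It gives $\beta(k)=O(k^{-3})$ and $\sum|h\gamma_h|<\infty$. A joint cumulant of order three or four is at most $C\beta(g)$ in absolute value, where $g$ is the largest gap between its indices. Up to translation, there are $O((g+1)^2)$ index patterns with a given $g$, so these cumulants are absolutely summable. By the Schur test, every stretch $u$ of $Y$ therefore satisfies
$$\|\mathrm{Cov}\,u\|\le C,\qquad \mathrm{Var}(u^TQu)\le C\|Q\|_F^2,\qquad \sup_\omega\|E\,\tilde u(\omega)uu^T\|\le C.\tag{3}$$
The first two bounds pass to concatenations of independent centered vectors, since the terms of a quadratic form belonging to different pairs of blocks are uncorrelated.

We also use the elementary inequalities
$$|u|\le\|u\|_{\mathbb T}\le|u|_1,\qquad |u*v|\le|u|\,\|v\|_{\mathbb T},\qquad \|u*v\|_{\mathbb T}\le\|u\|_{\mathbb T}\|v\|_{\mathbb T}.$$
For an interval $I$, the $L^1$ bound on the Dirichlet kernel gives $\|u1_I\|_{\mathbb T}\le C\log(2+|I|)\|u\|_{\mathbb T}$.

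Both $H(u)$ and its transpose act by convolution with $u$ or its reflection, followed by restriction to an interval. Hence $B(u,v)=H(u)^TH(v)/N$ satisfies
$$\begin{aligned}
\|B(u,v)\|+\|B(u,v)\|_{\mathbb T}&\lesssim\|u\|_{\mathbb T}\|v\|_{\mathbb T}/n,\\
|B(u,v)b|+|B(v,u)b|&\lesssim|u|\,\|v\|_{\mathbb T}\|b\|_{\mathbb T}/n,\\
|b^TB(u,v)b'|&\le|u|\,|v|\,\|b\|_{\mathbb T}\|b'\|_{\mathbb T}/N.
\end{aligned}\tag{4}$$
If $u$ is supported on $I$, then $v$ may be replaced by $v1_{I^+}$, where $I^+$ is $I$ enlarged by $d$ on each side. The map $u\mapsto H(u)b$ has Frobenius norm at most $\sqrt n|b|$. So the matrix $Q$ of the form $(u,v)\mapsto b^TB(u,v)b'$ satisfies
$$\|Q\|_F\le C|b|\,\|b'\|_{\mathbb T}/\sqrt n.\tag{5}$$

Put $\mathcal G(\Sigma)=\sum_{s,t}\Sigma_{st}B(e_s,e_t)$. This equals $E\hat G(y)$ when $y$ is centered with covariance $\Sigma$. Note that $\|\mathcal G(D)\|\le|D|_1/N$.

#### The nonlinear remainder

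The normal equations give
$$a(K')-a(K)=-M(K')(K'-K)a(K),\qquad M(K')-M(K)=-M(K')(K'-K)M(K).\tag{6}$$
Fix a smooth positive function $\chi$ that is the identity on $[\frac12\min f,2\max f]$ and equals one outside a compact set. Define
$$\Psi(y,K)=a_G^T\Delta a_G-a^T\Delta a,\qquad \Delta=\hat G(y)-K,\quad a=a\big(\chi(\hat G(y))\big).$$
By Fourier inversion, $\chi$ has bounded derivatives as a function of a symmetric matrix. So for bounded $K$, the function $\Psi$ and its first four derivatives in $y$ are bounded by fixed polynomials in $n$ and $|y|$. This lets us discard the complements of overwhelming events inside expectations, which we do without comment. Also,
$$\Psi(y,K')-\Psi(y,K)=(a-a_G)^T(K'-K)(a+a_G).\tag{7}$$

Call a symmetric matrix $K$ *close to $G$* if $\|K-G\|+\|K-G\|_{\mathbb T}\lesssim\rho$. Call a vector *local* if it is supported on an interval of length at most $p$. With $\hat\gamma_h=N^{-1}\sum_sy_sy_{s+h}$, call $y\in\mathbb R^n$ *typical* if
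$$\|y1_I\|_{\mathbb T}\lesssim\sqrt{|I|}+p\ \text{ for all intervals }I,\qquad \big\|(\hat\gamma_h-\gamma_h)_{|h|\le d}\big\|_{\mathbb T}\lesssim\rho.\tag{8}$$

**Lemma 3.4.** *Let $y$ be typical and $K$ close to $G$.*

*(a) $\hat G(y)$ is close to $G$, and $\|a-a_G\|_{\mathbb T}\lesssim\rho$. The vector $y+u$ is typical if $u$ is local with $\|u\|_{\mathbb T}\lesssim p$, or if $u=c\mathbf 1$ with $c\lesssim n^{-1/2}$.*

*(b) The derivatives in $y$ satisfy $|\nabla\Psi|\lesssim\rho/\sqrt n$, $\|\nabla^2\Psi\|\lesssim1/n$ and $\|\nabla a\|\lesssim n^{-1/2}$.*

*(c) For local $u$,*
$$\nabla^2\Psi[u^2]\lesssim\frac{\rho|u|^2}n,\qquad \nabla^3\Psi[u^3]\lesssim\frac{p|u|^2\|u\|_{\mathbb T}}{n^2},\qquad \nabla^4\Psi[u^4]\lesssim\frac{|u|^2\|u\|_{\mathbb T}^2}{n^2}.$$

*(d) Let $u$ be random and supported on a fixed interval $I$ with $|I|\le p$. If $\sup_\omega\|E\,\tilde u(\omega)uu^T\|\lesssim1$, then $E\,\nabla^3\Psi[u^3]\lesssim|I|p/n^2$, with $y$ held fixed.*

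*Proof.* (a) Let $H_1$ and $H_2$ consist of the rows $1\le i\le d$ and $n<i\le n+d$ of the zero-padded matrix $(y_{i-j})$. Then
$$\hat G(y)=(\hat\gamma_{j-k})_{j,k}-(H_1^TH_1+H_2^TH_2)/N.\tag{9}$$
The Toeplitz part is close to $G$ by (8). Each $H_i$ involves only $d$ consecutive coordinates, so the last term is $\lesssim p^2/n$ in both norms. Thus $\hat G(y)$ is close to $G$, and $\chi$ has no effect near $y$. Write $M=M(\hat G(y))$. By (6) and C4, $\|M\|+\|M\|_{\mathbb T}\lesssim1$ and $\|a-a_G\|_{\mathbb T}\lesssim\rho$.

Both perturbations preserve the first part of (8). A local one changes $(\hat\gamma_h)_{|h|\le d}$ by $\lesssim p^2/n$ in $\|\cdot\|_{\mathbb T}$. A constant one changes each $\hat\gamma_h$ by $\lesssim1/n$, because partial sums of $y$ are $\lesssim\sqrt n$.

(b), (c) Write $\Psi=\phi(\hat G(y))$. By (6), the derivatives of $a$ and $M$ in a symmetric direction $X$ are $-MXa$ and $-MXM$. Therefore
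$$\phi'[X]=(a_G-a)^TX(a_G+a)+2(M\Delta a)^TXa.\tag{10}$$
In each term, the left vector is $\lesssim\rho$ and the right vector is $\lesssim1$ in $\|\cdot\|_{\mathbb T}$. By induction, for $2\le k\le4$ the form $\phi^{(k)}$ is a fixed linear combination of terms
$$b^TX_1W_1X_2\cdots W_{k-1}X_kb',\qquad b,b'\in\{a,M\Delta a\},\quad W_i\in\{M,M\Delta M\},\tag{11}$$
with its arguments in some order.

Let $A=B(u,y)+B(y,u)$ and $B=B(u,u)$. The first four derivatives of $\Psi$ along $u$ are
$$\phi'[A],\qquad \phi''[A,A]+2\phi'[B],\qquad \phi'''[A,A,A]+6\phi''[A,B],$$
$$\phi^{(4)}[A,A,A,A]+12\phi'''[A,A,B]+12\phi''[B,B].$$
By (4) and (8), $\|A\|\lesssim\nu\|u\|_{\mathbb T}$ and $|Ab|\lesssim\nu|u|\|b\|_{\mathbb T}$, where $\nu=n^{-1/2}$ in general and $\nu=p/n$ for local $u$. In (11), bound $X_1b$ and $X_kb'$ in Euclidean norm, and the other factors in operator norm. The four derivatives are then $\lesssim$
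$$\rho\nu|u|,\qquad (\nu^2+\rho/n)|u|^2,\qquad (\nu^3+\nu/n)|u|^2\|u\|_{\mathbb T},\qquad n^{-2}|u|^2\|u\|_{\mathbb T}^2,$$
respectively. The derivative of $a$ along $u$ is $-MAa$. These bounds give (b) and (c).

(d) In a term with three $A$'s, put $x=W_1Ab$ and $x'=W_2Ab'$, which are linear in $u$. With $y'=y1_{I^+}$, the term equals
$$N^{-1}\{\langle u*x,H(y')x'\rangle+\langle u*x',H(y')x\rangle\}.$$
A term with one $A$ and one $B$ has the form $N^{-1}\langle u*x,H(u)b'\rangle$. So it suffices to treat $\langle u*Lu,L'u\rangle$ for linear maps on $\mathbb R^I$ with $\|L\|\|L'\|\lesssim p/n^2$.

Let $L_\omega=(\widetilde{Le_s}(\omega))_{s\in I}$, and similarly for $L'$. Parseval's identity gives
$$E\langle u*Lu,L'u\rangle=\int L_\omega^T\,E[\tilde u(\omega)uu^T]\,\overline{L'_\omega}\ \lesssim\ \|L\|_F\|L'\|_F\le|I|\,\|L\|\|L'\|.\qquad\square$$

#### Series with independent blocks

Let $\Gamma=(\gamma_{s-t})_{s,t\le n}$. Call a covariance matrix $\Sigma$ *admissible* if $\|\Sigma\|\le C$ and $\Sigma=\Gamma+D'+D''$ with $|D'|_1\lesssim\rho n$ and $\|D''\|\lesssim\rho$.

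**Lemma 3.5.** *If $\Sigma$ is admissible, then $\mathcal G(\Sigma)$ is close to $G$. Let $y$ be centered with covariance $\Sigma$, with each coordinate either Gaussian or bounded by $C$, and with $\mathrm{Var}(y^TQy)\lesssim\|Q\|_F^2$ for all $Q$. If its mixing coefficient at lag $p$ is at most $\beta'$, then for any prescribed $k$ it is typical with probability $1-O(n^{-k}+n\beta'/p)$.*

The proof is in Appendix A.1. Call a centered random vector $u$ on an interval of length at most $p$ *regular* if its entries and $\|\mathrm{Cov}\,u\|$ are bounded by $C$, and
$$\mathrm{Var}(u^TQu)\lesssim\|Q\|_F^2\ \text{ for all }Q,\qquad \sup_\omega\|E\,\tilde u(\omega)uu^T\|\lesssim1,\qquad E\|u\|_{\mathbb T}^2\lesssim p.\tag{12}$$
For $\xi\sim N(0,\Sigma)$, define $\psi(\Sigma)=E\,\Psi(\xi,\mathcal G(\Sigma))$.

**Lemma 3.6.** *If $y$ is a concatenation of independent, uniformly regular blocks and has admissible covariance $\Sigma$, then*
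$$nE\{\Psi(y,\mathcal G(\Sigma))-\psi(\Sigma)\}^2\lesssim\rho .$$

*Proof.* Replace the blocks one at a time by independent Gaussian blocks with the same covariances. Consider the step for a block $u$ on the interval $I$, and let $z$ be the current vector with that block set to zero. By Lemmas 3.5 and 3.4(a), the segments from $z$ to both of its completions are overwhelmingly typical.

Expand $\Psi$ around $z$. The terms of order at most two have the same expectation for the two blocks. The cubic term has mean zero for the Gaussian block, and mean $\lesssim|I|p/n^2$ for $u$ by Lemma 3.4(d). Both fourth-order remainders have mean $\lesssim|I|p/n^2$ by Lemma 3.4(c). Summing over blocks gives
$$E\Psi(y,\mathcal G(\Sigma))-\psi(\Sigma)\lesssim p/n .$$

For the variance, let $z$ be $y$ with the block $u$ set to zero, and expand to second order. By (12) and Lemma 3.4(c), the conditional variance given a typical $z$ is
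$$\lesssim|\nabla_I\Psi(z)|^2+|I|\frac{\rho^2}{n^2}+\frac{p^3|I|^2}{n^4}\ \lesssim\ |\nabla_I\Psi(z)|^2+|I|\frac{\rho^2}{n^2},$$
where $\nabla_I$ is the gradient in the coordinates $I$. Also $|\nabla_I\Psi(z)-\nabla_I\Psi(y)|\lesssim\rho\sqrt{|I|}/n$. The Efron–Stein inequality and Lemma 3.4(b) now give
$$\mathrm{Var}\,\Psi\lesssim E|\nabla\Psi(y)|^2+\rho^2/n\lesssim\rho^2/n.\qquad\square$$

Let $y^*=Y^*-\bar Y\mathbf 1$, let $\Sigma^*$ be its conditional covariance, and let $v=(c_h-\gamma_h)_{0\le h<\ell}$. The next lemma is proved in Appendix A.2.

**Lemma 3.7.** *(a) Stretches of $Y$ of length at most $p$ are regular.*

*(b) $E(g^Tv)^2\le C|g|^2/n$ for every non-random $g$. Hence $|v|^2=O_P(\ell/n)$ and $|v|_1=O_P(\rho)$.*

*(c) With probability tending to one, $\Sigma^*$ is admissible and the blocks of $y^*$ are conditionally regular. Moreover, $\sup_Q\mathrm{Var}^*(y^{*T}Qy^*)/\|Q\|_F^2=O_P(1)$.*

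#### Cutting the observed series

To apply Lemma 3.6 to the data, we must break them into independent blocks while changing very few observations. We use the following result.

**Proposition 3.8** (Goldstein, 1979; Berbee, 1979; see Rio, 2017, Chapter 5). *On an enlarged probability space there is a copy $Y'$ of $Y$, independent of $(Y_i)_{i\le0}$, such that $P(Y_i\ne Y_i'\text{ for some }i\ge k)\le\beta(k)$ simultaneously for all $k\ge1$.*

A *cut* at $t$ separates $t$ from $t+1$. For a set $\mathcal C$ of cuts, let $Y^{\mathcal C}$ have independent stretches between cuts, each distributed as a stretch of $Y$. Its covariance $\Sigma^{\mathcal C}$ has spectrum in $[\min f,\max f]$, and
$$|\Sigma^{\mathcal C}-\Gamma|_1\le|\mathcal C|\sum_h|h\gamma_h|.\tag{13}$$
Lemma 3.4 controls the gradient of $\Psi$ only on average over coordinates. We therefore place the cuts where the gradient is small.

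**Lemma 3.9.** *There is a non-random set $\mathcal C$, with one cut in each of the $\lfloor2n/p\rfloor$ consecutive windows of length $p/2$, such that $\Psi(Y,G)=\psi(\Sigma^{\mathcal C})+o_P(n^{-1/2})$.*

*Proof.* We add cuts one at a time and track the law of $\sqrt n\,\Psi(\cdot,G)$ in the metric $\inf E\min(1,|U-U'|)$, where the infimum is over couplings.

Let $y$ be the current, partly cut series. By (3), (13) and Lemma 3.5, it is typical except with probability $O(n/p^4)$. Put $g_s^2=E[(\partial_s\Psi(y,G))^2;\ y\text{ typical}]$. Lemma 3.4(b) gives $|g|\lesssim\rho/\sqrt n$.

By Proposition 3.8, a further cut at $t$ can be realized as $y+w$, where $w$ has bounded entries, is supported on $(t,t+T]$, and $P(T\ge k)\le\beta(k)$. If $y$ is typical and $T\le p$, Lemma 3.4 gives
$$\Psi(y+w,G)-\Psi(y,G)\lesssim\sum_{k=1}^T|\partial_{t+k}\Psi(y,G)|+\rho T/n .$$
By Cauchy–Schwarz, this cut moves the law by
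$$\lesssim\sqrt n\,h_t+\rho/\sqrt n+n/p^4,\qquad h_t=\sum_{k\ge1}g_{t+k}\,\beta(k)^{1/2}.$$

Since $\sum\beta(k)^{1/2}<\infty$, Young's inequality gives $|h|\lesssim\rho/\sqrt n$. If $r$ windows are still uncut, one of their $rp/2$ positions therefore has $\sqrt n\,h_t\lesssim\rho/\sqrt{rp}$. Cut there. The total distance moved is
$$\lesssim\sum_{r\le2n/p}\Big(\frac\rho{\sqrt{rp}}+\frac\rho{\sqrt n}+\frac n{p^4}\Big)\lesssim\frac{\rho\sqrt n}p+\frac{n^2}{p^5}\lesssim\sqrt\rho .$$

All final stretches have length at most $p$, so Lemma 3.6 applies to $Y^{\mathcal C}$. By (7) and (13), replacing $G$ by $\mathcal G(\Sigma^{\mathcal C})$ changes $\Psi$ by $\lesssim\rho/p$ on typical series. This change is $o(n^{-1/2})$. $\square$

#### Comparing the two constants

Fix $\mathcal C$ as in Lemma 3.9. Let $\Sigma^\ell$ be the covariance obtained by cutting at the multiples of $\ell$, which is admissible by (13). Define
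$$\psi_n=\psi(\Sigma^{\mathcal C}),\qquad \delta_n=\psi(\Sigma^\ell)-\psi(\Sigma^{\mathcal C}).$$

**Lemma 3.10.** *(a) $\delta_n\lesssim d/(n\ell)$. (b) $\psi(\Sigma^*)-\psi(\Sigma^\ell)=o_P(n^{-1/2})$.*

*Proof.* (a) Let $D=\Sigma^\ell-\Sigma^{\mathcal C}$ and $X=\mathcal G(D)$, so that $|D|_1\le Cn/\ell$ and $\|X\|\le C/\ell$. For $0\le\theta\le1$, put
$$\Sigma_\theta=\Sigma^{\mathcal C}+\theta D,\quad K=\mathcal G(\Sigma_\theta),\quad \xi\sim N(0,\Sigma_\theta),\quad A_s=B(e_s,\xi)+B(\xi,e_s).$$
The matrix $\Sigma_\theta$ is admissible and vanishes at lags $p$ and beyond, so $\xi$ is overwhelmingly typical.

We use the Gaussian interpolation identity $\frac d{d\theta}EF(\xi)=\frac12\sum_{s,t} D_{st}E\,\partial_s\partial_tF(\xi)$. Here
$$\tfrac12\sum_{s,t}D_{st}\partial_s\partial_t\Psi=\phi'[X]+\tfrac12\sum_{s,t}D_{st}\phi''[A_s,A_t].$$
By (7), the dependence of $K$ on $\theta$ cancels the first term of (10). Up to a negligible error,
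$$\frac d{d\theta}\psi(\Sigma_\theta)=2E\,a^T\Delta MXa+\frac12\sum_{s,t}D_{st}E\,\phi''[A_s,A_t],\tag{14}$$
with expectations taken over typical $\xi$.

For $k\le3$ we have
$$E\|\Delta\|^k\lesssim(d/n)^{k/2},\qquad E\|A_s\|^2\lesssim d/n^2.\tag{15}$$
Indeed, at each frequency the symbol of the Toeplitz part of (9) is a Gaussian quadratic form with variance $O(d/n)$. It therefore has exponential tails about its mean on the scale $\sqrt{d/n}$. Likewise, the transform of $\xi1_I$ has Gaussian tails on the scale $\sqrt{|I|}$. A union bound over a grid of frequencies, with (4) and (9), gives (15).

In the first term of (14), replacing $a,M$ by $a(K),M(K)$ gives mean zero, because $E\Delta=0$. By (6), the replacement costs $\lesssim\|X\|E\|\Delta\|^2$. By (11), the second term is $\lesssim|D|_1d/n^2$. Both are $\lesssim d/(n\ell)$.

(b) Condition on data for which Lemma 3.7(c) holds and $|v|_1\le\rho\log n$. Now let $D=\Sigma^*-\Sigma^\ell$. This matrix is block diagonal and linear in $v$, with $\|D\|\le2|v|_1$ and $\|D\|_F^2\le2n|v|^2$.

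Put $S=(\Sigma^\ell)^{1/2}$ and $J=(\Sigma^*)^{1/2}-S$. Since $(S+J)J+JS=D$ and $S$ is bounded below, $\|J\|\le C\|D\|$ and $\|J\|_F\le C\|D\|_F$. For a standard normal vector $\zeta$, each $\xi_\theta=(S+\theta J)\zeta$ has independent blocks and admissible covariance, and so is overwhelmingly typical.

Let $K=\mathcal G(\Sigma^\ell)$ and $\mathcal H=E\nabla^2\Psi(\xi_0,K)$. Gaussian integration by parts gives
$$E\,\nabla\Psi(\xi_0,K)^TJ\zeta=\tfrac12\mathrm{tr}\,\mathcal H(D-J^2).$$
Taylor's formula and Lemma 3.4(b) then show that
$$E\Psi(\xi_1,K)-E\Psi(\xi_0,K)-\tfrac12\mathrm{tr}\,\mathcal HD\lesssim\|J\|_F^2/n\lesssim|v|^2 .$$

Changing $K$ to $\mathcal G(\Sigma^*)$ adds the expectation of (7) at $\xi_1$. By (5) and the bound on $\nabla a$, evaluating it at $\xi_0$ instead costs $\lesssim\|J\|_F\|D\|_F/n\lesssim|v|^2$. Thus, up to an error $\lesssim|v|^2$,
$$\psi(\Sigma^*)-\psi(\Sigma^\ell)=\tfrac12\mathrm{tr}\,\mathcal HD+E\,(a-a_G)^T\mathcal G(D)(a+a_G),$$
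where $a$ is computed from $\xi_0$.

The right side is $g^Tv$ for a vector $g$ that does not depend on the data. By Lemma 3.4(c), the diagonal blocks of $\mathcal H$ have norm $\lesssim\rho/n$. Together with (5), this bounds both terms by $\lesssim\rho\|D\|_F/\sqrt n$ for every $v$. Hence $|g|\lesssim\rho$. Lemma 3.7(b) finishes the proof, since $\ell/n\le\rho/\sqrt n$. $\square$

#### The linear term

Let $K^*=\mathcal G(\Sigma^*)$. We claim that
$$\sqrt n\,a_G^T(\hat G(Y)-G)a_G\rightsquigarrow N(0,\tau^2),\qquad \sqrt n\,a_G^T(\hat G(y^*)-K^*)a_G\rightsquigarrow N(0,\tau^2),\tag{16}$$
the second conditionally, in probability.

Fix $r$ and let $b=a^\infty1_{[0,r]}$, which by C4 is eventually supported on $[0,d]$. By (3), (5) and Lemma 3.7(c), replacing $a_G$ by $b$ makes centered errors with variances $O(1)|a_G-b|^2$ and $O_P(1)|a_G-b|^2$, uniformly in $r$. The long-run variance $\tau_r^2$ of $(b*Y)_i^2$ tends to $\tau^2$ as $r\to\infty$, by summability of the cumulants. So it suffices to prove (16) with $b$ and $\tau_r$.

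The first statement is then Ibragimov's (1962) central limit theorem for bounded stationary sequences with summable mixing coefficients.

For the second, write $Nb^T\hat G(y^*)b=\sum_{d<i\le n}(b*y^*)_i^2$. Retain only those $i$ for which $i-r$ and $i$ lie in the same complete block inside $(d,n]$. The other $O(rn/\ell+\ell)$ terms make up a quadratic form of bounded norm and rank $o(n)$, whose conditional variance is $o_P(n)$.

What remains is a sum of $(1+o(1))n/\ell$ conditionally independent copies of $F(Z-\bar Y\mathbf 1)$. Here $Z$ is a random block and $F(u)=\sum_{r<i\le\ell}(b*u)_i^2$. Replacing these by $F(Z)$ changes the centered sum by a term of variance $O_P(n\bar Y^2)=O_P(1)$.

The moving block variance estimator is consistent when $\ell\to\infty$, $\ell/n\to0$, and for some $\epsilon>0$ there are $2+\epsilon$ moments and $\sum\beta(k)^{\epsilon/(2+\epsilon)}<\infty$ (Lahiri, 2003, Theorem 3.1). Apply this to $(b*Y)_i^2$ with block length $\ell-r$. The blocks that wrap around alter $\mathrm{Var}^*F(Z)$ by $O(\ell^3/n)=o(\ell)$, so $\ell^{-1}\mathrm{Var}^*F(Z)\to\tau_r^2$ in probability. Since $|F(Z)|\le C\ell=o(\sqrt n)$, Lindeberg's theorem gives (16).

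#### Conclusion of the proof

Let $y$ be typical with sample mean $\bar y$, let $K$ be close to $G$, and put $x=y-\bar y\mathbf 1$. Then $\bar y\lesssim n^{-1/2}$, and Lemma 3.4(a),(b) gives $\Psi(x,K)-\Psi(y,K)\lesssim\rho/\sqrt n$. Since partial sums of $y$ are $\lesssim\sqrt n$, we also have $a_G^T(\hat G(x)-\hat G(y))a_G\lesssim1/n$. Hence, with $a=a(\hat G(x))$,
$$a^T(K-\hat G(x))a+\bar y^2(\mathbf 1^Ta)^2=\Psi(y,K)-a_G^T(\hat G(y)-K)a_G+o(n^{-1/2}).\tag{17}$$

For $(y,K)=(Y,G)$, the left side is $\eta$. Lemmas 3.5 and 3.9 and (16) give the first half of (1).

For $(y,K)=(y^*,K^*)$, the left side is $\eta^*$ with $K^*$ in place of $G^*$. Among $N$ consecutive pairs at lag $h<\ell$, the number straddling a block boundary is $Nh/\ell+O(h)$. Therefore
$$\|K^*-G^*\|\le\frac Cn\sum_{h<\ell}h|c_h|\le\frac Cn(1+\ell|v|_1)=o_P(n^{-1/2}).$$
Lemmas 3.5–3.7 and 3.10, with (16), give the second half of (1) and the bound on $\delta_n$.

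Let $\Phi$ be the standard normal distribution function and $z_{1-\alpha}$ its quantile. By Pólya's theorem, the supremum in (2) equals $\sup_x|\Phi(x-\sqrt n\delta_n/\tau)-\Phi(x)|+o_P(1)$, and
$$P(R\le\hat R+\eta^*_{1-\alpha})=\Phi\big(z_{1-\alpha}+\sqrt n\,\delta_n/\tau\big)+o(1).\tag{18}$$
So each statement in (2) holds if and only if $\sqrt n\delta_n\to0$. $\blacksquare$

**Remark 1.** Lunde and Shalizi work with test error minus training error. Let the test error be computed on the lag vectors within $Y_{n+1},\dots,Y_{2n}$, and in the bootstrap on an independent second resample. Then (1) holds for this statistic with $2\tau^2$ in place of $\tau^2$.

To see this, first take an independent centered test series $y'$. The test error minus the risk is $\hat a^T(\hat G(y')-E\hat G(y'))\hat a+o_P(n^{-1/2})$. By (5), replacing $\hat a$ by $a_G$ makes an error with conditional variance $\lesssim\rho^2/n$, and leaves an independent copy of the term in (16). By Proposition 3.8, the actual continuation differs from an independent series in $O_P(1)$ places. By (4), each of these changes $\hat G$ by $\lesssim p/n$, which is $o(n^{-1/2})$.

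Consequently, when $\sqrt n\delta_n\to0$, a risk bound built from this statistic has limiting coverage $\Phi(\sqrt2z_{1-\alpha})$. A nominal 95% bound then covers about 99% of the time. This is why Algorithm 1 uses the exact bootstrap risk.

### 3.3. Application of the main theorem to AR($d$) models

**Corollary 3.11.** *Fix a horizon $k\ge1$ and a ridge parameter $\lambda\ge0$. Let $d\to\infty$, $V=\mathrm{span}(e_k,\dots,e_d)$ and $\Omega=\lambda I$. Then C4 follows from C1 and C3.*

*Proof.* Replacing $f$ by $f+\lambda$, we may assume $\lambda=0$. Let $\pi^{(m)}$ be the one-step prediction error filter of order $m$, with error variance $\sigma_m^2\ge\min f$. We use two classical facts.

- If $f>0$ and $\sum|\gamma_h|<\infty$, then $\pi^{(m)}$ converges in $\ell^1$ to the infinite-order filter $\pi^\infty$ (Baxter, 1962; Kreiss et al., 2011, Lemma 2.2).
- The inverse of the $m\times m$ covariance matrix is $\sigma_m^{-2}(TT^T-T'T'^T)$. Here $T$ and $T'$ are lower triangular Toeplitz matrices with first columns $(\pi^{(m)}_0,\dots,\pi^{(m)}_{m-1})$ and $(\pi^{(m)}_m,\dots,\pi^{(m)}_1)$ (Gohberg and Semencul, 1972).

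Take $m=d-k+1$. Each of the two terms of $M_G$ consists of two convolutions and three restrictions to intervals, so $\|M_G\|_{\mathbb T}=O(\log^3n)$. The same formula gives
$$|(M_G)_{ij}|\le w^{(d)}_{i-j}\quad\text{for sequences }w^{(d)}\text{ converging in }\ell^1.\tag{19}$$

The infinite-past $k$-step error filter $a^\infty$ is $\pi^\infty$ convolved with the first $k$ Wold coefficients, so it lies in $\ell^1$. For $b=a^\infty1_{[0,d]}$ we have $a_G-b=-M_GGb$. On the coordinates $k,\dots,d$, the normal equations give $Gb=-\gamma*(a^\infty-b)$. Hence $|a_G-b|_1\to0$ by (19). $\square$

For least squares, the shift $\delta_n$ can be evaluated. Let $\sigma^2=\exp\int\log f$ be the innovation variance, and put
$$c_f=2\sigma^2\iint\frac{(f(\omega)-f(\omega'))^2}{f(\omega)f(\omega')\,|e^{i\omega}-e^{i\omega'}|^2}.$$
This constant is positive unless $f$ is constant.

**Theorem 3.12.** *Consider one-step least squares AR($d$) with $d\to\infty$, in the setting of Theorem 3.3. Then*
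$$\psi_n=(2\sigma^2+o(1))\frac dn,\qquad \sqrt n\,\delta_n=(c_f+o(1))\frac d{\ell\sqrt n}+o(1),$$
*and $\delta_n=0$ if $f$ is constant. Consequently, for every block length allowed by C2,*
$$\liminf_{n\to\infty} P(R\le\hat R+\eta^*_{1-\alpha})\ge1-\alpha .$$
*If $f$ is not constant, each statement in (2) holds if and only if $d=o(\ell\sqrt n)$.*

The expansions are proved in Appendix B, and the consequences follow from (18) and the sentence after it. The leading term of $\psi_n$ is Akaike's (1970) correction. The bootstrap in addition captures all the lower-order terms that matter on the scale $n^{-1/2}$.

## 4. An Example

Let $Y$ be the symmetric Markov chain on $\{-1,1\}$ with $\gamma_h=r^{|h|}$, where $0<|r|<1$. Then $\sigma^2=1-r^2$ and $c_f=4r^2$. The products $Y_iY_{i-1}$ are independent and $\varepsilon_i^2=1+r^2-2rY_iY_{i-1}$, so $\tau^2=4r^2(1-r^2)$.

If $d\to\infty$ and $d/(\ell\sqrt n)\to x$, the coverage of the least squares bound tends to
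$$\Phi\Big(z_{1-\alpha}+\frac{2|r|x}{\sqrt{1-r^2}}\Big).$$
For $r=0.6$ and nominal level 95%, this is 95% at $x=0$ and about 99.2% at $x=1/2$. Block boundaries make the bootstrap series slightly harder to predict than the source, and a long memory magnifies the difference.

## 5. Discussion

Blocks much shorter than the memory suffice because the bootstrap does not have to reproduce the joint law of $d+1$ consecutive observations. To the required accuracy, the location of $\eta$ depends only on covariances, and its spread depends only on the short-range behavior of the squared prediction errors.

Several questions remain. We have not tried to make $\kappa$ small, and our results are asymptotic; we report no simulations. When $d/n$ tends to a positive constant, $\hat G$ is no longer close to $G$ and our argument does not apply. Nor does it cover nonlinear forecasts with growing memory, or the scheme that resamples rows of the lag matrix.

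## Appendix A. Probability Bounds

We use four standard tools.

**(i) Blocking** (Berbee, 1979). Stretches of a sequence that are separated by at least $q$ can be replaced by independent copies, each differing from its original with probability at most the mixing coefficient at lag $q$.

**(ii) Truncated Bernstein inequality.** For independent centered $\zeta_k$ with total variance at most $s^2$,
$$P\Big(\big|\textstyle\sum_k\zeta_k\big|>2s\sqrt x+2bx,\ \max_k|\zeta_k|\le b\Big)\le2e^{-x}.$$
This follows from the one-sided Bernstein inequality applied to $\min(\pm\zeta_k,b)$.

**(iii) Matrix sums** (Tropp, 2016, Theorems I and 5.1). Independent $m\times m$ matrices satisfy
$$E\big\|\textstyle\sum_k(S_k-ES_k)\big\|^2\le C\log^2(2m)\sum_kE\|S_k\|^2 .$$
If they are positive semidefinite, then also
$$E\big\|\textstyle\sum_kS_k\big\|\le2\big\|\sum_kES_k\big\|+C\log(2m)\,E\max_k\|S_k\| .$$

**(iv) Grids.** The supremum of a trigonometric polynomial of degree $m$ is at most twice its maximum over $Cm$ equally spaced frequencies.

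### A.1. Proof of Lemma 3.5

First, $\|(E\hat\gamma_h-\gamma_h)_{|h|\le d}\|_{\mathbb T}\lesssim\rho$. Indeed, the three parts of $\Sigma$ contribute $O(d/n)$, $O(|D'|_1/n)$ and $O(\|D''\|\log n)$, the last by the Dirichlet kernel bound. The mean of the edge term in (9) depends only on $\Sigma$. Computing it for a Gaussian vector shows that it is $\lesssim d/n$ in both norms. So $\mathcal G(\Sigma)$ is close to $G$.

Overwhelmingly, $\max_s|y_s|\lesssim1$. Divide the time axis into blocks of length $p$, and apply (i) to the odd and even blocks separately. The coupling fails with probability $O(n\beta'/p)$, on an event that does not depend on $I$ or $\omega$. The block contributions to the transform of $y1_I$ are $\lesssim p$ and have total variance at most $C|I|$. Now (ii), (iv) and a union bound give the first part of (8).

For the second part, take consecutive intervals $I_k$ of length $d+p$ and write
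$$N\sum_{|h|\le d}\hat\gamma_he^{ih\omega}=\sum_k\zeta_k,\qquad \zeta_k=\sum_{s\in I_k}\sum_{|t-s|\le d}y_sy_t\cos((t-s)\omega).$$
By the assumption on quadratic forms, $\sum_k\mathrm{Var}\,\zeta_k\lesssim nd\le\rho^2n^2$.

Each $\zeta_k$ is the real part of an integral, against a Dirichlet kernel, of the conjugate transform of $y1_{I_k}$ times the transform of $y1_{I_k^+}$. Hence $E\zeta_k\lesssim d+p$, and $\zeta_k\lesssim p^2$ when the first part of (8) holds.

Terms whose indices agree modulo 3 use stretches at least $p$ apart. Applying (i), (ii) and (iv) to each residue class gives $\sup_\omega|\sum_k(\zeta_k-E\zeta_k)|\lesssim\rho n$ with the stated probability. $\square$

### A.2. Proof of Lemma 3.7

(a) Let $\Lambda=\|Y1_I\|_{\mathbb T}$, where $|I|\le q\le n$. For $\sqrt q\le x\le q$, apply (i) with blocks of length $\lceil x\rceil$, followed by (ii) and (iv). This gives
$$P(\Lambda>Cx\log n)\le n^{-10}+C(q/x)\beta(\lceil x\rceil)\le Cq/x^4 .$$
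Also $\Lambda\le Cq$. Integrating the tail, for one such interval and for $m$ of them, we obtain
$$E\Lambda^6\lesssim q^3,\qquad E\max_{k\le m}\Lambda_k^2\lesssim q+m.\tag{20}$$
Together with (3), this proves (a).

(b) We have $c_h=n^{-1}\sum_iY_iY_{i+h}-\bar Y^2$, with indices modulo $n$. The contribution of the first term to $g^Tv$ has variance at most $C|g|^2/n$ by (3), and bias $O(|g|/n)$. The contribution of the second has mean square at most $\ell|g|^2E\bar Y^4\le C\ell|g|^2/n^2$.

(c) Admissibility follows from (b) and (13).

We first verify the three bounds in (12) for an uncentered block $Z$. The third follows from (20) with $q=\ell$ and Markov's inequality, since a block that wraps around consists of two stretches.

For the other two, let $q=\lceil\sqrt n\rceil$. Group the non-wrapping blocks $Z_i$ into runs of $q$ consecutive indices, the last possibly shorter. Put the wrapping blocks into one extra run. For run $k$, let $U_k$ be the matrix with rows $Z_i^T$, and let $\Lambda_k$ be the $\|\cdot\|_{\mathbb T}$ norm of the sequence of at most $2q$ observations that it uses. Then
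$$\|U_k\|\le\Lambda_k,\qquad \|Z_i\|_{\mathbb T}\lesssim\Lambda_k,\qquad E\Lambda_k^6\lesssim n^{3/2},\qquad E\max_k\Lambda_k^2\lesssim\sqrt n .$$
By (i), outside an event of probability $o(1)$, the non-wrapping runs in each residue class modulo 3 may be treated as independent. The extra run is controlled directly by the norm bounds below.

*Quadratic forms.* Let $\Gamma_\ell$ be the $\ell\times\ell$ covariance matrix of $Y$. Put $z_i=\mathrm{vec}(Z_iZ_i^T-\Gamma_\ell)$ and $S_k=\sum_{i\in\text{run }k}z_iz_i^T$. Then
$$\mathrm{Var}^*(Z^TQZ)\le n^{-1}\big\|\textstyle\sum_kS_k\big\|\,\|Q\|_F^2 .$$
For non-wrapping runs, (3) gives $\|ES_k\|\le Cq$.

The Gram matrix of the vectors $\mathrm{vec}(Z_iZ_i^T)$ in a run is the entrywise square of $U_kU_k^T$. By Schur's bound for entrywise products, its norm is at most $\max_i|Z_i|^2\|U_k\|^2$. Hence $\|S_k\|\le C\ell(\Lambda_k^2+q)$, and so $E\max_k\|S_k\|\lesssim\ell\sqrt n\le\rho n$. By (iii), $\|\sum_kS_k\|=O_P(n)$.

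*Third moments.* Let $S'_k$ be the direct sum, over the grid in (iv), of the matrices $U_k^T\mathrm{diag}(\tilde Z_i(\omega))U_k$. Then $\|S'_k\|\lesssim\Lambda_k^3$, so $\sum_kE\|S'_k\|^2\lesssim n^2$. For non-wrapping runs, (3) gives $\|ES'_k\|\le Cq$. By (iii), with probability tending to one,
$$\sup_\omega\|E^*\tilde Z(\omega)ZZ^T\|\le2n^{-1}\big\|\textstyle\sum_kS'_k\big\|\lesssim1 .$$

*Centering.* Write $Z=u+m$ with $m=\bar Y\mathbf 1$, so that $|m|_1=\sqrt\ell\,|m|=O_P(\rho)$. For symmetric $Q$, the forms $Z^TQZ$ and $u^TQu$ differ by a constant and by $2m^TQu$, whose variance is at most $C|m|^2\|Q\|^2$. Since $|E^*\tilde u(\omega)u|\le C\sqrt\ell$, the two third-moment matrices differ by $O_P(\rho)$. The third bound in (12) is unaffected. Thus $u$ is regular, with constant $O_P(1)$ in the first bound.

Finally, the last bootstrap block may be shortened. Restriction to an interval preserves regularity, because the transform of the restriction is an integral of $\tilde u$ against a Dirichlet kernel. The bound for quadratic forms passes to $y^*$ as noted after (3). $\square$

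## Appendix B. Proof of Theorem 3.12

We use the notation of Lemma 3.10(a). All estimates are uniform in $\theta$. If $f$ is constant, then $D=0$ and $\delta_n=0$.

**Expansion.** Expand $a$ and $M$ around $K$ using (6). Then replace $a(K),M(K)$ by $a_G,M_G$, using (15), $E\Delta=0$ and $\|K-G\|\le C/\ell\le C\rho$. Up to an error $\lesssim\rho d/n$,
$$\psi(\Sigma_\theta)=2E\,a_G^T\Delta M_G\Delta a_G.\tag{21}$$
Differentiating (10) shows that $\phi''[X_1,X_2]$ equals $4a^TX_1MX_2a$ plus terms containing $\Delta$. So, up to an error $\lesssim\rho d/(n\ell)$, the derivative (14) equals
$$-4E\,a_G^T\Delta M_G\Delta M_GXa_G-2E\,a_G^T\Delta M_GXM_G\Delta a_G+2\sum_{s,t}D_{st}E\,a_G^TA_sM_GA_ta_G.\tag{22}$$

**Toeplitz approximation.** Write $W\sim w$ if $W$ has bounded norm and differs by $o(\sqrt d)$ in Frobenius norm from the Toeplitz matrix with continuous even symbol $w$. This relation respects products and bounded inverses (Gray, 2006).

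Suppose that $W\sim w$, that $F$ has bounded norm, and that for each fixed $h$ the average of the $h$th diagonal of $F$ tends to $\int ge^{ih\omega}$. Approximating $w$ uniformly by trigonometric polynomials gives
$$d^{-1}\mathrm{tr}(WF)\to\int wg.\tag{23}$$

Let $f_1(\omega)=-\sum_h|h|\gamma_he^{ih\omega}$. Count the pairs that straddle a cut, and use $\ell/p\to0$. This shows that $\ell X_{j,j+h}$ and $(\ell/n)\sum_sD_{s,s+h}$ both tend to $-|h|\gamma_h$, and that both are bounded by $C|h\gamma_h|$, even with absolute values inside the sum. Hence
$$M_G\sim1/f,\qquad \ell M_GXM_G\sim f_1/f^2 .$$
Also $|\tilde a_G|^2\to\sigma^2/f$ uniformly.

**The terms containing $\Delta$.** By (5), the matrix $nE(\Delta b)(\Delta b')^T$ has norm at most $C|b|_1|b'|_1$. For fixed $r,r',h$, the Gaussian fourth-moment formula gives
$$n\,\mathrm{Cov}(\hat G_{j+h,r},\hat G_{j,r'})\to\sum_m\gamma_m\gamma_{m+h-r+r'}\qquad(j,n\to\infty).$$
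The second pairing in that formula vanishes as $j\to\infty$, and using $\Sigma_\theta$ in place of $\Gamma$ costs $O(1/\ell)$ by (13). Thus (23) gives
$$\frac nd\,E\,b^T\Delta W\Delta b'=\int w\,\overline{\tilde b}\,\tilde b'f^2+o(1).\tag{24}$$
This holds first for finitely supported $b,b'$, and then, by the norm bound, uniformly over compact subsets of $\ell^1$.

Applying (24) to (21) proves the expansion of $\psi_n$. If $d\le\sqrt n$, then $\sqrt n\delta_n$ and $d/(\ell\sqrt n)$ are both $\lesssim\rho$, and the expansion of $\delta_n$ is trivial. Assume from now on that $d>\sqrt n$.

By (19), the vectors $b'=\ell M_GXa_G$ lie in a compact subset of $\ell^1$. They also lie in $V$, so $\int\overline{\tilde a_G}\,\tilde b'f=a_G^TGb'=0$. After multiplication by $n\ell/d$, the first term of (22) therefore tends to $0$, and the second tends to $-2\sigma^2\int f_1/f$.

**The last term.** For any $z$, the variable $z^TA_sb$ is a linear form in $\xi$ whose coefficient vector has norm at most $2|z||b|_1/N$. So $F=n^2E(A_sb)(A_tb)^T$ has norm at most $C|b|_1^2$.

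Indices within $d$ of either end contribute $o(d/(n\ell))$ to the sum. For the other indices,
$$N(A_sb)_j=\sum_rb_r(\xi_{s+j-r}+\xi_{s-j+r}).$$
Fix $s-t=m$ and a finitely supported $b$. Covariances between the forward and backward sums vanish as $j\to\infty$. Cuts affect only $O(d/\ell)$ of the remaining entries on any fixed diagonal. The average of the $h$th diagonal of $F$ thus tends to $\int2\cos(m\omega)|\tilde b|^2fe^{ih\omega}$. By (23) and approximation in $\ell^1$,
$$\frac{n^2}d\,E\,a_G^TA_sM_GA_ta_G\to2\sigma^2\int\frac{\cos(m\omega)}f .$$
Sum against $D_{st}$, using dominated convergence in $m$. The last term of (22), multiplied by $n\ell/d$, tends to $4\sigma^2\int f_1/f$.

Integrating over $\theta$ gives $(n\ell/d)\,\delta_n\to2\sigma^2\int f_1/f$. Finally, for real continuously differentiable $g,g'$ with Fourier coefficients $g_h,g'_h$, Douglas's identity states that
$$\sum_h|h|\,g_h\overline{g'_h}=\iint\frac{(g(\omega)-g(\omega'))(g'(\omega)-g'(\omega'))}{|e^{i\omega}-e^{i\omega'}|^2}.$$
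Taking $g=f$ and $g'=1/f$ identifies the limit as $c_f$. $\square$
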